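# The Price of a Sample Is the Price of Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

An indirect oracle, such as pairwise comparison, can replace ordinary samples cheaply in some tasks and only expensively in others. We determine the rate at which it can replace them in every task.

Suppose query $a$ returns a draw from $P_{a,\theta}$, and we want independent draws from $Q_\theta$, with $\theta$ unknown and no error allowed. For regular finite-outcome models, we prove that the optimal long-run number of queries per draw is

$$\rho(\theta)=\min\Big\{\sum_a w_a:\ w\ge0,\ \ \sum_a w_a\,\mathrm{KL}(P_{a,\theta}\|P_{a,\theta'})\ge \mathrm{KL}(Q_\theta\|Q_{\theta'})\ \text{ for all }\theta'\Big\}.$$

One sampler attains this rate at every $\theta$. The same number is the cost of learning $Q_\theta$ with the error exponents of ordinary sampling.

The theorem applies to every connected family of conditional-sampling menus. For each full-support distribution on $n$ labels, a sample costs exactly $n-1$ pairwise comparisons, or $(n-1)/(k-1)$ queries to menus of size $k$. The theorem also determines the amortized cost of regular Bernoulli factories. The proof corrects a Gaussian approximation to zero error at vanishing cost per sample.

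## 1 Introduction

Suppose we need samples from an unknown distribution $p$ on $[n]$, but can only draw from its restrictions $p_S=p(\cdot\mid S)$ to certain menus $S$. How many such queries is one sample worth?

Known answers depend on the task. Kleinberg et al. (2026) characterize the menu families that permit learning in total variation. For pairs, Dewasurendra (2026) proves that learning takes

$$\Theta\big(n\log(1/\delta)/\varepsilon^2\big)\ \text{queries, against}\ \ \Theta\big((n+\log(1/\delta))/\varepsilon^2\big)\ \text{samples}.$$

Thus confidence is more expensive by a factor of order $n$. This raises two questions. What is the corresponding factor for a general oracle? And can some other task be still more expensive than confidence?

We identify the factor exactly and show that it pays for every task, because it pays for the samples themselves. The result is not specific to menus. Let query $a$ return an independent draw from $P_{a,\theta}$, and let $Q_\theta$ be the target. Put

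$$D_a(\theta,\theta')=\mathrm{KL}(P_{a,\theta}\|P_{a,\theta'}),\qquad D_Q(\theta,\theta')=\mathrm{KL}(Q_\theta\|Q_{\theta'}),$$

$$\rho(\theta)=\min\Big\{\sum_aw_a:\ w\ge0,\ \ \sum_aw_aD_a(\theta,\theta')\ge D_Q(\theta,\theta')\ \text{ for all }\theta'\Big\}.\tag{1}$$

An *exact $m$-sampler* is an adaptive procedure whose output has law $Q_\theta^{\otimes m}$ under every $\theta$. Let $N$ be its number of queries. Regular models are defined in Section 2.

**Theorem 1 (Price of a sample).** *In a regular model, every exact $m$-sampler has $\mathbb E_\theta N\ge\rho(\theta)m$ for every $\theta$. There is one sequence of exact $m$-samplers such that*

$$\lim_{m\to\infty}\mathbb E_\theta N/m=\rho(\theta)\quad\text{for every }\theta.$$

By the method of types, the empirical law $\widehat Q_m$ of $m$ ordinary samples satisfies

$$\mathbb P_\theta\{\mathrm{KL}(\widehat Q_m\|Q_\theta)\ge\varepsilon\}\le e^{-m\varepsilon+o(m)}\quad\text{for each fixed $\theta$ and }\varepsilon>0.\tag{2}$$

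Asking a learner for (2) looks much weaker than asking for exact samples. It costs the same.

**Theorem 2 (Price of confidence).** *In a regular model, every sequence of learners satisfying (2) has $\liminf_m\mathbb E_\theta N/m\ge\rho(\theta)$ for every $\theta$. One sequence attains this bound at all $\theta$.*

Table 1: Optimal queries per exact output.

| Oracle | Target | Price | Earlier result |
|---|---|---|---|
| All pairs | $p$ | $n-1$ | confidence cost $\Theta(n)$ (Dewasurendra, 2026) |
| Menus of size $\le k$ | $p$ | $(n-1)/(k-1)$ | confidence cost $\Omega(n/k)$ (Dewasurendra, 2026) |
| $p$-coin, $\kappa p<1-\epsilon$ | $\kappa p$-coin, $\kappa>1$ | $1+(\kappa-1)/\epsilon$ in the worst case | at most $9.5\kappa/\epsilon$ for one output (Huber, 2016) |
| $p$-coin | $\sqrt p$-coin | $1/(2\sqrt p)$ | $1/\sqrt p$ for one output (Mendo, 2019) |

**Why Fisher information is not enough.** Letting $\theta'\to\theta$ in (1) gives a Cramér–Rao bound. For pairs at the uniform distribution, the weights $w_{ij}=4/n^2$ satisfy all these infinitesimal constraints, and their sum is below two. The true price is $n-1$. An exact sampler must also be correct under distant alternatives that produce typical-looking data with exponentially small probability.

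**Why confidence is enough.** A cheap sampler can be completed to an exact one only if it does not overproduce any output under any parameter. Near the truth, the infinitesimal constraints let us arrange this by adding Gaussian noise. Far from the truth, (1) says that the observed data lose likelihood at least as fast as the output does. The remaining difficulty is to supply the missing probability cheaply. Direct rejection sampling fails, since an event of probability $\xi$ then needs about $1/\xi$ trials. We give a repair step that needs three trials on average.

**Contributions.**

1. We determine the optimal rate of exact conversion between regular statistical experiments, at every parameter and with the sharp constant.
2. We show that this rate equals the cost of confidence, and that it transfers every sample-based procedure to the oracle.
3. We evaluate it for pairs, bounded menus, and two standard Bernoulli factories.

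## 2 Model and Algorithm

The parameter set $\Theta\subset\mathbb R^d$ is bounded, open, and convex. The query set $\mathcal A$ is finite. Each $P_{a,\theta}$ and $Q_\theta$ has a finite support of size at least two that does not depend on $\theta$.

A *procedure* chooses queries adaptively, has free private randomness, and halts almost surely under every $\theta$. It makes $N_a$ queries of type $a$. A model is *regular* if it meets two conditions.

- **(R1)** All log-probabilities $\log P_{a,\theta}(x)$ and $\log Q_\theta(x)$ are $C^4$. For some $C_0$, their partial derivatives of orders one to four are at most $C_0\lambda(\theta)^{-C_0}$ in absolute value, where $\lambda(\theta)=\min_{a,x}P_{a,\theta}(x)$.
- **(R2)** Some procedure, called the *baseline*, outputs one draw from $Q_\theta$. Another outputs a vector $V$ from a fixed finite set with $\mathbb E_\theta V=\theta$. Their expected costs are bounded on compact subsets of $\Theta$.

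The procedures in (R2) may be very wasteful. Let $c(\theta)$ be one plus the sum of their expected costs, and let $\Delta=\sum_aD_a$. Appendix A proves the following.

**Lemma 3 (Divergence estimates).**

*(a) If a procedure has output laws $(M_\theta)$ and $\mathbb E_\theta N<\infty$, then*

$$\mathrm{KL}(M_\theta\|M_{\theta'})\le\sum_a\mathbb E_\theta[N_a]\,D_a(\theta,\theta').$$

*(b) The minimum in (1) is attained, $\rho\le c$, and $\rho$ is upper semicontinuous.*

*(c) For each compact $K\subset\Theta$ there is a constant $C$ with the following property. If $\theta_0\in K$, $\theta\in\Theta$, $\Delta=\Delta(\theta_0,\theta)$, and $g$ is any log-probability in (R1), then*

$$|\theta-\theta_0|^2\le C\Delta,\qquad|g(\theta)-g(\theta_0)|\le C(\sqrt\Delta+\Delta),\qquad|\partial^\alpha g(\theta)|\le Ce^{C\Delta}\quad(1\le|\alpha|\le4).$$

We first build a sampler that is exact everywhere and cheap near a given center $\theta_0\in K$. It suffices to generate the target's count vector, whose multinomial law we call $\mu_\theta$. In vectors and matrices we omit one outcome of each alphabet, so target counts lie in $\mathbb Z^\ell$ for some $\ell$.

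Fix $\gamma\in(0,1)$. Obtain $w$ by adding $\gamma$ to every coordinate of an optimizer of (1) at $\theta_0$. Then

$$\sum_aw_aD_a(\theta_0,\theta)\ge D_Q(\theta_0,\theta)+\gamma\Delta(\theta_0,\theta)\quad\text{for all }\theta.\tag{3}$$

At $\theta_0$, let $G$ and $H$ be the Jacobians of $\theta\mapsto(w_aP_{a,\theta})_a$ and $\theta\mapsto Q_\theta$. Let $\Sigma$ be block diagonal with blocks $w_a(\operatorname{diag}P_a-P_aP_a^\top)$, and let $\Gamma=\operatorname{diag}Q-QQ^\top$, also at $\theta_0$.

The Fisher matrices $\mathcal I=G^\top\Sigma^{-1}G$ and $\mathcal J=H^\top\Gamma^{-1}H$ are the Hessians at $\theta_0$ of $\sum_aw_aD_a(\theta_0,\cdot)$ and $D_Q(\theta_0,\cdot)$. By (3) and Lemma 3(c), $\mathcal I-\mathcal J$ is positive definite, uniformly over $\theta_0\in K$. Hence the norm of $\Gamma^{-1/2}H\mathcal I^{-1/2}$ is uniformly below one. Define

$$A=H\mathcal I^{-1}G^\top\Sigma^{-1},\qquad\Lambda=\Gamma-H\mathcal I^{-1}H^\top\succ0,\qquad B=\Lambda\Gamma^{-1}.$$

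These satisfy

$$AG=H,\qquad A\Sigma A^\top+\Lambda=\Gamma.\tag{4}$$

All these matrices, and the inverses of $\Sigma,\Gamma,\mathcal I,\Lambda,B$, are bounded in terms of the model, $K$, and $\gamma$.

In each dimension, fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to one on $\{|z|\le1\}$ and zero on $\{|z|\ge2\}$. Let $R\ge1$.

**Fast step.** Make $m_a=\lceil w_am\rceil$ queries of each type $a$, obtaining counts $n_{a,x}$. Set

$$X=m^{-1/2}\big(n_{a,x}-m_aP_{a,\theta_0}(x)\big)_{a,x},$$

and draw $Z\sim\mathcal N(0,\Lambda)$. With probability $\chi(X/R^2)\chi(Z/R)$, output the lattice point nearest to $mQ_{\theta_0}+\sqrt m(AX+Z)$. Otherwise abort.

For large $m$, every output is a valid count vector. Let $\nu_\theta(y)$ be the probability of output $y$. Define

$$s(\theta)=\sum_y\nu_\theta(y),\qquad r_y(\theta)=\frac{\nu_\theta(y)}{\mu_\theta(y)},\qquad b_y(\theta)=\mathbb E_{Y'\sim\mu_\theta}\,\chi\Big(\frac{B(y-Y')}{R\sqrt m}\Big),$$

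$$e_y=r_y-s\,b_y.\tag{5}$$

These are known functions of the unknown parameter. Section 4 chooses $\xi$ and $R$ so that every probability below is valid.

> **Algorithm 1** Exact sampler centered at $\theta_0$
>
> With probability $1/(1+\xi)$, obtain $y$ from the fast step. If it aborts, use the counts of $m$ baseline draws instead.
>
> Otherwise **repair**: repeat independent trials until one keeps a vector $y$. Each trial has type A with probability $1/3$ and type B with probability $2/3$.
>
> - **A.** Take a pool of $2m$ baseline draws. Let $Y,Y'$ denote the counts in a uniformly random split into halves, and compute
> $$k(y)=\mathbb E\Big[\mathbf 1\{Y=y\}\Big(1-\chi\Big(\frac{B(Y-Y')}{R\sqrt m}\Big)\Big)\ \Big|\ \text{pool}\Big].$$
> Propose $y$ with probability $k(y)/\xi$, and nothing with the remaining probability. Keep the proposal if an independent fast step does not abort.
> - **B.** Let $y$ be the counts of $m$ baseline draws. From fresh data, compute the unbiased estimate $\widehat e$ of $e_y(\theta)$ given by Lemma 5. Keep $y$ with probability $(\xi-\widehat e)/(2\xi)$.
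>
> **return** a uniformly random sequence with counts $y$.

### 2.1 What is new in the construction

Adding Gaussian noise to an efficient statistic is the standard conversion of local asymptotic theory (Le Cam, 1986). It gives a small total-variation error near $\theta_0$. Exactness needs control of the *relative* error, for every output and every parameter. The two cutoffs and (3) provide this control. Trial A restores the tails that the cutoff removed, and trial B cancels the remaining error.

## 3 The Fast Step Has a Smooth Relative Error

We measure smoothness at the statistical scale $m^{-1/2}$:

$$\|g\|_m=\max_{|\alpha|\le3}\,m^{-|\alpha|/2}\sup_\Theta|\partial^\alpha g|.$$

**Lemma 4 (Relative error).** *Fix $K$, $\gamma$, and $L\ge1$. There is a constant $C$, independent of $R$, such that the following holds for each $R\ge1$ and all sufficiently large $m$. For every $\theta_0\in K$ and every count vector $y$,*

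$$\|e_y\|_m\le C/R,\qquad\text{and}\qquad1-s(\theta)\le C/R\ \text{ whenever }|\theta-\theta_0|\le L/\sqrt m.$$

*Proof idea.* Write $\theta=\theta_0+u/\sqrt m$. Inequality (3) makes $e_y$ and its derivatives decay like a Gaussian in $u$, all the way to the boundary of $\Theta$. For bounded $u$, the ratio $r_y$ converges to the probability of not aborting, conditional on the output, in the Gaussian limit experiment. The two cutoffs vary on the different scales $R^2$ and $R$, so this probability nearly factors as $s\,b_y$. Appendix C gives the full proof.

## 4 Repair and Centering

Trial B needs an estimator that is exactly unbiased, surely bounded, and cheap. Appendix B constructs it.

**Lemma 5 (Bounded unbiased estimation).** *There is $C_1$, depending only on $d$ and $\max|V|$, with the following property. For every $m\ge1$ and $g\in C^3(\Theta)$ with $\|g\|_m<\infty$, some procedure uses at most $C_1m$ copies of $V$ on average and returns $\widehat g$ with*

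$$\mathbb E_\theta\widehat g=g(\theta)\ \text{ for all }\theta,\qquad|\widehat g|\le C_1\|g\|_m.$$

**Proposition 6 (Centered sampler).** *Fix a compact $K\subset\Theta$, $\eta\in(0,1)$, and $L\ge1$. For $m\ge m_0(K,\eta,L)$ and each $\theta_0\in K$, there is an exact $m$-sampler with*

$$\frac{\mathbb E_\theta N}{m}\le\begin{cases}\rho(\theta_0)+\eta\,c(\theta),&|\theta-\theta_0|\le L/\sqrt m,\\ \rho(\theta_0)+2c(\theta),&\text{otherwise.}\end{cases}$$

*Proof.* Set

$$\gamma=\frac{\eta}{4|\mathcal A|},\qquad C_2=3\Big(3+C_1+\sup_K\rho\Big),\qquad\xi=\frac{\eta}{2(1+C_2)}.$$

For any pool in trial A, we have $Y-Y'=2(Y-\mathbb E[Y\mid\text{pool}])$. The hypergeometric variance formula gives $\mathbb E[|Y-Y'|^2\mid\text{pool}]\le4m$. By Chebyshev's inequality,

$$\sum_yk(y)\le4\|B\|^2/R^2\quad\text{for every pool.}$$

Choose $R$, and then $m_0\ge4|\mathcal A|/\eta$, so that this sum is at most $\xi$ and Lemma 4 gives

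$$C_1\|e_y\|_m\le\xi,\qquad1-s(\theta)\le\xi\ \text{ for }|\theta-\theta_0|\le L/\sqrt m.$$

Both trials are now well defined.

We check exactness. By (5), the first branch of Algorithm 1 has output law

$$\widetilde\mu_\theta(y)=\nu_\theta(y)+(1-s)\mu_\theta(y)=\mu_\theta(y)\big[1-s(1-b_y)+e_y\big].$$

Define

$$\sigma_\theta(y)=\frac{(1+\xi)\mu_\theta(y)-\widetilde\mu_\theta(y)}{\xi}=\mu_\theta(y)\,\frac{s(1-b_y)+\xi-e_y}{\xi}.$$

The first expression sums to one and the second is nonnegative, so $\sigma_\theta$ is a probability law.

Unconditionally, the halves in trial A are independent with law $\mu_\theta$. That trial therefore keeps $y$ with probability $\mu_\theta(y)s(1-b_y)/\xi$. Trial B keeps $y$ with probability $\mu_\theta(y)(\xi-e_y)/(2\xi)$. Their mixture keeps $y$ with probability $\sigma_\theta(y)/3$. Thus the repair outputs $\sigma_\theta$, after three trials on average. The overall law is

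$$\frac{\widetilde\mu_\theta+\xi\sigma_\theta}{1+\xi}=\mu_\theta.$$

A fast step uses at most $m(\rho(\theta_0)+\eta/2)$ queries. A trial uses at most $2m$ baseline draws, one fast step, and $C_1m$ copies of $V$ on average. By Wald's identity, the repair costs at most $C_2m\,c(\theta)$ on average. Hence

$$\mathbb E_\theta N/m\le\rho(\theta_0)+\eta/2+(1-s(\theta))c(\theta)+\xi C_2c(\theta),$$

which gives both bounds. □

*Proof of the upper bound in Theorem 1.* Take increasing compact sets $K_j\subset\Theta$ whose interiors cover $\Theta$. Let $j=j(m)\to\infty$ slowly enough that

$$m\ge m_0(K_j,1/j,j),\qquad j\Big(1+\sup_{K_j}\rho\Big)\Big/m\to0.$$

For the finitely many smaller $m$, use the baseline.

Let $\theta_0$ be the mean of $\lceil m/j\rceil$ copies of $V$. If $\theta_0\in K_j$, run the sampler of Proposition 6 on fresh queries with $\eta=1/j$ and $L=j$. Otherwise use the baseline. The output is exact conditionally on $\theta_0$, so it is exact.

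Fix $\theta$. The pilot costs $o(m)$, and $\mathbb E_\theta|\theta_0-\theta|^2=O(j/m)$. With probability tending to one, $\theta_0\in K_j$ and $|\theta_0-\theta|\le j/\sqrt m$. Therefore

$$\mathbb E_\theta N/m\le\mathbb E_\theta\big[\rho(\theta_0);\ \theta_0\in K_j\big]+o(1).$$

For small $h>0$, the last expectation is at most

$$\sup_{|\theta'-\theta|\le h}\rho(\theta')+O\Big(\frac{j}{mh^2}\sup_{K_j}\rho\Big).$$

Let $m\to\infty$, then $h\to0$, and apply upper semicontinuity. □

**Corollary 7 (Every task transfers).** *Suppose a procedure uses a possibly random number $M$ of draws from $Q_\theta$. It can be run on the oracle with exactly the same output law and, for every $\theta$ and $\eta>0$,*

$$\mathbb E_\theta N\le(\rho(\theta)+\eta)\,\mathbb E_\theta M+C(\theta,\eta).$$

*The constant does not depend on the procedure.*

*Proof.* Generate blocks of sizes $1,2,3,\dots$ on demand. Whether a block is requested is decided before it is generated. The expected cost is therefore the sum of the blocks' expected costs, weighted by their request probabilities. Block $j$ costs $(\rho(\theta)+o(1))j$ on average, and at most $M+\sqrt{2M}$ draws are generated in total. □

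## 5 The Price Cannot Be Lowered

*Proof of the lower bound in Theorem 1.* Assume $\mathbb E_\theta N<\infty$. Lemma 3(a), with output laws $Q_\theta^{\otimes m}$, says that $w_a=\mathbb E_\theta N_a/m$ is feasible in (1). □

*Proof of Theorem 2.* For attainability, take the empirical law of the exact samples from Theorem 1.

For necessity, fix $\theta$ and suppose the limit inferior is finite. Pass to a subsequence that attains it and along which $\mathbb E_\theta N_a/m\to w_a$. Fix $\theta'$ and $0<\varepsilon<D_Q(\theta,\theta')$, and let

$$E=\{\mathrm{KL}(\widehat Q_m\|Q_{\theta'})\ge\varepsilon\}.$$

By (2) at $\theta$, we have $\widehat Q_m\to Q_\theta$ in probability, so $\mathbb P_\theta(E)\to1$. By (2) at $\theta'$, we have $\mathbb P_{\theta'}(E)\le e^{-m\varepsilon+o(m)}$. Apply Lemma 3(a) to the indicator of $E$:

$$\sum_a\mathbb E_\theta[N_a]D_a(\theta,\theta')\ge\mathbb P_\theta(E)\log\frac1{\mathbb P_{\theta'}(E)}-\log2\ge m\varepsilon-o(m).$$

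Letting $\varepsilon\uparrow D_Q(\theta,\theta')$ shows that $w$ is feasible in (1). □

## 6 Menus and Coins Have Explicit Prices

The co-occurrence graph of a menu family joins two labels when some menu contains both. Full-support distributions are identifiable exactly when this graph is connected (Kleinberg et al., 2026). Take $\Theta$ to be the open simplex and $Q_p=p$, and discard singleton menus.

**Proposition 8 (Menus).** *Every family with a connected co-occurrence graph is regular. If the menus are all sets of size at most $k$, where $2\le k\le n$, then*

$$\rho(p)=\frac{n-1}{k-1}\quad\text{for every full-support }p.$$

*Proof.* Adjacent labels satisfy $p_i/p_j\ge\lambda(p)$, so $\min_ip_i\ge\lambda(p)^{n-1}/n$. The derivatives in (R1) are $O((\min_ip_i)^{-4})$. This proves (R1).

For (R2), we use the identity behind the Markov chain tree theorem. Fix a spanning tree. For each edge, query a menu containing it until an endpoint appears, and orient the edge toward that endpoint. All edges point toward the root $i$ with probability

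$$p_i\cdot\frac{\prod_vp_v^{\deg(v)-1}}{\prod_{\text{edges }\{v,v'\}}(p_v+p_{v'})}.$$

The second factor does not depend on $i$. Repeating until a root appears thus gives an exact draw, at an expected cost continuous in $p$. Its indicator vector serves as $V$.

For the lower bound on $\rho$, obtain $q$ from $p$ by multiplying the weight of label $i$ by $e^h$ and normalizing. Then

$$\mathrm{KL}(p\|q)=\log(1-p_i+p_ie^h)-p_ih,$$

and the same formula holds within each menu containing $i$. Divide the constraint in (1) by $h$ and let $h\to\infty$. This gives

$$\sum_{S\ni i}w_S(1-p_S(i))\ge1-p_i.$$

Summing over $i$ gives $\sum_Sw_S(|S|-1)\ge n-1$.

For the upper bound, consider the channel that maps $i$ to a uniform $k$-set containing $i$. Let $\pi_p$ be its output law under input $p$. Given the output $S$, the input has law $p_S$. The chain rule gives

$$\mathrm{KL}(p\|q)=\mathrm{KL}(\pi_p\|\pi_q)+\sum_S\pi_p(S)\,\mathrm{KL}(p_S\|q_S).$$

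Any two rows of the channel are at total-variation distance $1-\omega$, where $\omega=(k-1)/(n-1)$. A channel multiplies KL divergence by at most the largest total-variation distance between its rows (Cohen et al., 1993). The last sum is therefore at least $\omega\,\mathrm{KL}(p\|q)$, so $w=\pi_p/\omega$ is feasible. □

For $k=2$, the optimal design $\pi_p$ is the law of the pair queried by the stationary winner chain of Dewasurendra (2026). An exact sample costs, in the long run, as many games as one knockout tournament.

### 6.1 Bernoulli factories

A Bernoulli factory turns flips of a $p$-coin into a flip of an $f(p)$-coin. Here $V$ is the input flip itself. Suppose $f$ satisfies (R1) on an open interval $\Theta$ and has some factory of locally bounded mean cost. Writing $\mathrm{kl}$ for binary divergence, Theorem 1 gives the amortized cost

$$\rho(p)=\sup_{q\in\Theta\setminus\{p\}}\frac{\mathrm{kl}(f(p),f(q))}{\mathrm{kl}(p,q)}.\tag{6}$$

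Differentiating both divergences in $q$ shows that the ratio is the average of

$$g(x)=\frac{f(x)-f(p)}{x-p}\cdot\frac{f'(x)\,x(1-x)}{f(x)(1-f(x))}$$

over $x$ between $p$ and $q$, with weight $|x-p|/(x(1-x))$. In both examples below, (R1) follows by differentiation, and the factories cited in Table 1 supply (R2).

For $f(p)=\kappa p$ with $\kappa>1$, let $\Theta=(0,\bar p)$ and $\bar p=(1-\epsilon)/\kappa$. Then $g(x)=\kappa(1-x)/(1-\kappa x)$ is increasing, so

$$\rho(p)=\frac{\mathrm{kl}(\kappa p,1-\epsilon)}{\mathrm{kl}(p,\bar p)},\qquad\sup_p\rho(p)=g(\bar p)=1+\frac{\kappa-1}{\epsilon}.$$

For $f(p)=\sqrt p$ on $(0,1)$, the function $g(x)=(1+\sqrt x)/(2\sqrt x+2\sqrt p)$ is decreasing. The weight is not integrable at zero, so $\rho(p)=g(0)=1/(2\sqrt p)$. For $p>1/4$, the optimal factory produces more flips than it consumes.

## 7 Related Work and Scope

**Conditional sampling.** Kleinberg et al. (2026) study learning from arbitrary menu families. Dewasurendra (2026) isolates the cost of confidence for pairs, which motivated this work. Fotakis et al. (2022) obtain exact samples by coupling from the past when pairs arrive from a fixed distribution. These works do not determine an optimal conversion rate.

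**Bernoulli factories.** Keane and O'Brien (1994) characterize which functions admit a factory. Nacu and Peres (2005) and Holtz et al. (2011) relate running time to smoothness. Huber (2016) and Mendo (2019) give order-optimal factories for particular functions. Elias (1972) amortizes the extraction of fair bits, where the resource is entropy because private randomness is unavailable. To our knowledge, the achievability of (6) is new.

**Comparison of experiments.** Exact simulation is the order introduced by Blackwell (1953). With finitely many parameters and a fixed number of inputs, large-sample conversion is governed by Rényi divergences and their multivariate versions (Mu et al., 2021; Farooq et al., 2024). For two parameters, KL divergence gives the rate when vanishing error is allowed under one of them (Wang and Wilde, 2019). It also gives the cost of sequential Brownian observation (Morris and Strack, 2019). Theorem 1 treats a continuum of parameters, a choice of queries, and zero error everywhere.

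**Borrowed tools.** Programs like (1), and the change of measure behind our lower bounds, come from sequential testing and bandits (Chernoff, 1959; Graves and Lai, 1997; Kaufmann et al., 2016). Mixing a cheap generator with a rare correction is classical for known distributions (Devroye, 1986). Lemma 5 combines randomized telescoping (Rhee and Glynn, 2015) with averaging over subsamples, as in the factory literature. The contribution here is the matching upper bound.

**Limits and open directions.** The rate is an expected-cost limit at each fixed parameter. We give no convergence rate and no bound on computation. For menus, we assume full support. Theorem 2 concerns all accuracies simultaneously, and a learner with one prescribed accuracy may be cheaper. In particular, our results do not replace nonasymptotic minimax bounds over the closed simplex. It remains to find the second-order term in Theorem 1 and to treat infinite alphabets.

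## 8 Conclusion

Testing gives a lower bound on the number of queries needed to imitate a sample. In regular models, that bound is attained by an exact sampler. The cost of confidence is therefore the exchange rate between an oracle and ordinary sampling. For pairwise comparisons, this rate is $n-1$ at every full-support distribution.

## A Divergence Estimates

*Proof of Lemma 3.* (a) Include the private randomness in the transcript. The log-likelihood ratio of the stopped transcript is a sum of bounded increments. A query of type $a$ contributes conditional mean $D_a(\theta,\theta')$. Optional stopping gives transcript divergence $\sum_a\mathbb E_\theta[N_a]D_a(\theta,\theta')$, and data processing finishes the proof.

Applying (a) to the baseline gives a feasible point of (1) with sum at most $c(\theta)$. The feasible set is closed, so the minimum is attained and $\rho\le c$. Also $D_Q(\theta_0,\theta)\le c(\theta_0)\Delta(\theta_0,\theta)$.

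(c) Apply (a) to $V$. Since $V$ is bounded with mean $\theta$, Pinsker's inequality gives the first bound.

For the second, let $\psi(z)=e^z-1-z$, so that $\psi(z)\ge\min(z^2,|z|)/e$. For laws with a common support,

$$\mathrm{KL}(P\|P')=\sum_xP(x)\,\psi\big(\log P'(x)-\log P(x)\big).$$

Every term is nonnegative, and all probabilities at $\theta_0\in K$ are bounded below. This proves the second bound. It implies $\lambda(\theta)^{-1}\le Ce^{C\Delta}$, so (R1) gives the third.

(b) Only semicontinuity remains. Fix $\theta_*$, an optimizer $w$ at $\theta_*$, and $\gamma>0$. Put $F=\sum_aw_aD_a-D_Q$, so $F(\theta_*,\cdot)\ge0$. It suffices to show that, for $\theta_0$ near $\theta_*$,

$$F(\theta_0,\theta)\ge-\gamma\Delta(\theta_0,\theta)\quad\text{for all }\theta,\tag{7}$$

because then $\rho(\theta_0)\le\rho(\theta_*)+\gamma|\mathcal A|$.

The function $F(\theta_0,\cdot)$ and its gradient vanish at $\theta_0$. Its Hessian is jointly continuous and is positive semidefinite at $(\theta_*,\theta_*)$. By Taylor's theorem and the first bound in (c), there is $h>0$ such that (7) holds when both points are within $h$ of $\theta_*$.

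If $|\theta-\theta_*|>h$ and $|\theta_0-\theta_*|\le h/2$, then $\Delta(\theta_0,\theta)\ge h^2/(4C)$. Write each divergence as cross-entropy minus entropy. The second bound in (c) gives

$$|F(\theta_0,\theta)-F(\theta_*,\theta)|\le C'|\theta_0-\theta_*|\,\big(1+\Delta(\theta_0,\theta)\big).$$

This proves (7) once $\theta_0$ is close enough to $\theta_*$. □

## B A Bounded Unbiased Estimator

We use the following form of Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4). Suppose a $C^3$ function on an open convex subset of $\mathbb R^d$ has all derivatives of order at most three bounded by one. Then it has a $C^2$ extension to $\mathbb R^d$ whose derivatives of order at most two are bounded and Lipschitz, with constants depending only on $d$. Convexity supplies Whitney's compatibility conditions through Taylor's theorem.

*Proof of Lemma 5.* Normalize $\|g\|_m=1$. Apply the extension theorem on $\sqrt m\,\Theta$ and rescale. Then $g$ is defined on $\mathbb R^d$, with

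$$|g|\le C,\qquad|\nabla g|\le C\sqrt m,\qquad\|\nabla^2g\|\le Cm,\qquad\operatorname{Lip}(\nabla^2g)\le Cm^{3/2}.$$

Given an ordered list of copies of $V$, let $z_0,z_1,z_2$ be the means of its first three batches of size $M$. Define

$$T_M[g]=g(z_0)+\nabla g(z_0)^\top(z_1-z_0)+\tfrac12(z_1-z_0)^\top\nabla^2g(z_0)(z_2-z_0).$$

Conditionally on $z_0$, its mean is the quadratic Taylor polynomial of $g$ at $z_0$, evaluated at $\theta$. Hence $\mathbb E_\theta T_M[g]\to g(\theta)$ as $M\to\infty$.

Put $M_j=2^jm$. Given $3M_j$ copies of $V$, let $W_j$ be the average of $T_{M_j}[g]-T_{M_{j-1}}[g]$ over all their orderings, omitting the second term when $j=0$. Then $\sum_j\mathbb E_\theta W_j=g(\theta)$. We claim that, for every realization,

$$|W_j|\le C2^{-3j/2}.\tag{8}$$

Fix the copies, let $\bar z$ be their mean, and order them uniformly at random. Let $\delta$ be the largest distance from $\bar z$ to a batch mean appearing in $W_j$. Hoeffding's inequality also holds for sampling without replacement (Hoeffding, 1963), so $\mathbb E\delta^3\le CM_j^{-3/2}$. For $j=0$, this gives

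$$|W_0|\le C\,\mathbb E(1+\sqrt m\,\delta+m\delta^2)\le C.$$

For $j\ge1$, write the quadratic Taylor polynomial of $g$ at $\bar z$ as $g_2(z)=\beta_0+\beta^\top z+z^\top Sz$, with $S$ symmetric. Expanding gives

$$T_M[g_2]=\beta_0+\beta^\top z_1+z_0^\top Sz_1+z_1^\top Sz_2-z_0^\top Sz_2.$$

Each bilinear term involves two disjoint batches. Its mean is the average of $V_i^\top SV_{i'}$ over $i\ne i'$, regardless of $M$. The mean of $z_1$ is $\bar z$. Thus $g_2$ contributes zero to $W_j$. Taylor's theorem gives $|T_M[g-g_2]|\le Cm^{3/2}\delta^3$ for both batch sizes, which proves (8).

Choose $j$ with probability $\pi_j\propto2^{-3j/2}$ and return $W_j/\pi_j$. By (8), this estimator is bounded and unbiased. Its expected number of copies is $\sum_j3M_j\pi_j=O(m)$. □

## C The Relative Error of the Fast Step

*Proof of Lemma 4.* Constants $C$ and $c_0>0$ may depend on the model, $K$, $\gamma$, and $L$. Constants $C_R$ may also depend on $R$. Write

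$$\theta=\theta_0+u/\sqrt m,\qquad t=(y-mQ_{\theta_0})/\sqrt m,\qquad\Delta=\Delta(\theta_0,\theta).$$

All derivatives below are in $u$, so $\|\cdot\|_m$ is the ordinary $C^3$ norm. Let $\varphi_\Gamma$ denote the density of $\mathcal N(0,\Gamma)$.

**Step 1: a global bound.** Let $\phi(z)=\varphi_\Lambda(z)\chi(z/R)$. Let $\phi_m(z)$ be its average over the cube of side $m^{-1/2}$ centered at $z$. Integrating out $Z$ gives

$$\nu_\theta(y)=m^{-\ell/2}\,\mathbb E_\theta\big[\chi(X/R^2)\,\phi_m(t-AX)\big].\tag{9}$$

The integrand vanishes unless $|X|,|t|\le C_R$. For such $t$ and large $m$, the multinomial local limit theorem gives $m^{\ell/2}\mu_{\theta_0}(y)\ge1/C_R$.

Let $\mathcal L_\theta(X)$ and $\mathcal M_\theta(y)$ be the log-likelihood ratios of $\theta$ to $\theta_0$ for the query counts and target counts. Changing measure,

$$r_y(\theta)=\mathbb E_{\theta_0}\big[h_y(X)\,e^{\mathcal L_\theta(X)-\mathcal M_\theta(y)}\big],\qquad s(\theta)=\mathbb E_{\theta_0}\big[h(X)\,e^{\mathcal L_\theta(X)}\big].\tag{10}$$

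Here $h_y$ and $h$ do not depend on $\theta$, are bounded by $C_R$, and vanish for $|X|>C_R$. Also $h_y=0$ for $|t|>C_R$.

When $|X|,|t|\le C_R$, each count is within $C_R\sqrt m$ of its mean under $\theta_0$. Lemma 3(c) gives

$$\mathcal L_\theta\le-m\sum_aw_aD_a+C_R\sqrt m(\sqrt\Delta+\Delta),\qquad\mathcal M_\theta\ge-mD_Q-C_R\sqrt m(\sqrt\Delta+\Delta).$$

By (3), for large $m$ both exponents in (10) are at most

$$-\gamma m\Delta+C_R\sqrt m(\sqrt\Delta+\Delta)\le C_R'-\gamma m\Delta/2.\tag{11}$$

Next consider derivatives of $\mathcal L_\theta$ and $\mathcal M_\theta$. By Lemma 3(c), those of order $i\in\{1,2,3,4\}$ are at most $Cm^{1-i/2}e^{C\Delta}$. We improve the case $i=1$ when $|X|,|t|\le C_R$. Fix $h_0>0$ such that the closed $h_0$-neighborhood of $K$ lies in $\Theta$.

- If $|\theta-\theta_0|>h_0$, then $\sqrt m\le|u|/h_0$.
- Otherwise, second derivatives are bounded on the segment from $0$ to $u$. The gradients at $u=0$ are at most $C_R$, since scores have mean zero and the counts are within $C_R\sqrt m$ of their means.

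In both cases, all derivatives of orders one to four are at most $C_R(1+|u|)e^{C\Delta}$.

For $b_y$, differentiate $\mu_\theta$ under the expectation. For $|\alpha|\le4$, the ratio $\partial^\alpha\mu_\theta(Y')/\mu_\theta(Y')$ is a polynomial of degree at most four in derivatives of $\mathcal M_\theta(Y')$. Under $\theta$, each first derivative is $m^{-1/2}$ times a sum of $m$ independent centered terms bounded by $Ce^{C\Delta}$. Its fourth moment is therefore at most $Ce^{C\Delta}$, after enlarging $C$. Higher derivatives are bounded as above. Hence $|\partial^\alpha b_y|\le Ce^{C\Delta}$ for every $y$.

Combine these estimates with (10), (11), and $|u|^2\le Cm\Delta$. For large $m$, all $\theta\in\Theta$, and $|\alpha|\le4$,

$$|\partial^\alpha e_y|\le C_R(1+|u|)^4e^{C\Delta-\gamma m\Delta/2}\le C_R'e^{-c_0|u|^2}.\tag{12}$$

**Step 2: the Gaussian limit.** Fix $R$ and take any sequence of triples $(m,\theta_0,y)$ with $m\to\infty$. It suffices to find a subsequence along which $\limsup\|e_y\|_m\le C/R$. Choose one on which $\theta_0$ and $w$ converge, and on which $t$ converges or $|t|\to\infty$. We use the same symbols for the limits.

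Fix $u$. Under $\theta$, the central limit theorem gives

$$X\Rightarrow\bar X\sim\mathcal N(Gu,\Sigma),\qquad(Y'-mQ_{\theta_0})/\sqrt m\Rightarrow\mathcal N(Hu,\Gamma).$$

If $|t|\to\infty$, then $r_y$ is eventually zero. Also $b_y\to0$, because $B$ is invertible. Thus $e_y\to0$ pointwise.

Otherwise put $v=t-Hu$. The local limit theorem gives $m^{\ell/2}\mu_\theta(y)\to\varphi_\Gamma(v)$. By (4), this is the density of $A\bar X+Z$ at $t$. So (9) yields

$$r_y\to\bar r=\mathbb E\big[\chi(\bar X/R^2)\chi(Z/R)\ \big|\ A\bar X+Z=t\big].$$

By Gaussian conditioning, the limits of $r_y$, $s$, and $b_y$ are

$$\bar r=\mathbb E\,\chi\Big(\frac{Gu+\Sigma A^\top\Gamma^{-1}v+\zeta_1}{R^2}\Big)\chi\Big(\frac{Bv+\zeta_2}{R}\Big),$$

$$\bar s=\mathbb E\,\chi\Big(\frac{Gu+\zeta_3}{R^2}\Big)\chi\Big(\frac{\zeta_4}{R}\Big),\qquad\bar b=\mathbb E\,\chi\Big(\frac{Bv+\zeta_5}{R}\Big).$$

The $\zeta_i$ are centered Gaussian vectors with covariances bounded by $C$. Their joint laws do not depend on $u$, $t$, or $R$.

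All three functions lie in $[0,1]$, and their derivatives of orders one to three are at most $C/R$. Deleting the $\zeta_i$ changes each by at most $C/R$. After this deletion, the factor $\chi(Bv/R)$ vanishes unless $|v|\le CR$. Deleting $\Sigma A^\top\Gamma^{-1}v$ therefore changes the first function by at most another $C/R$. Both $\bar r$ and $\bar s\,\bar b$ are thus within $C/R$ of $\chi(Gu/R^2)\chi(Bv/R)$. Consequently,

$$\|\bar r-\bar s\,\bar b\|_{C^3(\mathbb R^d)}\le C/R.$$

In either case, the pointwise limit of $e_y$ has $C^3$ norm at most $C/R$. By (12) and the Arzelà–Ascoli theorem, the convergence holds in $C^3$ on every ball. Outside a sufficiently large ball, (12) bounds $e_y$ and its derivatives by $1/R$. This proves the first assertion.

For the second, pass to a subsequence on which $u$ also converges, with $|u|\le L$. Then $s\to\bar s(u)$. Since $\chi$ is Lipschitz and $\chi(0)=1$, we have $\bar s(u)\ge1-C/R$. □
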